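# A POLYNOMIAL-TIME APPROXIMATION SCHEME FOR OPTIMAL MICROAGGREGATION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microaggregation protects numerical microdata by forming groups of at least $k$ records and publishing the group centroids. Minimizing the resulting information loss, the within-group sum of squares, is NP-hard already for two attributes. This paper shows that for two attributes the minimum can be approximated arbitrarily well in polynomial time. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a partition whose loss is at most $1+\varepsilon$ times the optimum. The security parameter $k$ is part of the input, and every group returned has at least $k$ records. The proof turns the squared-distance problem into a flow problem over a planar graph. That graph is then cut along separators across which the flow can be described with logarithmically many bits.

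**Keywords:** Statistical disclosure control, Microaggregation, Approximation schemes, Planar separators.

## 1 Introduction

An agency that publishes microdata must prevent the identification of respondents while keeping the data useful. Microaggregation does this by replacing each record with the mean of a group of similar records. Let $X$ be a multiset of $n$ records in $\mathbf R^d$. A *$k$-partition* of $X$ is a partition into any number of groups, each of size at least $k$. Writing $\bar x_C$ for the centroid of $C$, optimal microaggregation asks for a $k$-partition $P$ minimizing

$$SSE(P)=\sum_{C\in P}\sum_{x\in C}|x-\bar x_C|^2. \qquad (1)$$

We denote the minimum by $OPT$.

The problem is polynomially solvable for $d=1$ [14]. Oganian and Domingo-Ferrer [17] proved it NP-hard for $d=2$ and $k=3$, and offered this as a justification for heuristics such as those of [10]. Thaeter and Reischuk [19] extended the hardness to every $k\ge4$. These results leave open how much information an efficient method has to lose beyond the optimum.

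Domingo-Ferrer, Sebé and Solanas [11] gave an $O(k^3)$-approximation in any dimension. For unsquared distances, lower bounds on cluster sizes can be met at a constant factor in cost [18]. Arutyunova and Schmidt [3] explain why that method fails for squared distances: it applies the triangle inequality an uncontrolled number of times. They obtain a constant factor for squared distances at the price of violating the lower bound by a constant factor. A factor $1+\varepsilon$ is available in time exponential in the number of groups [4], which here can be $n/k$. The schemes for sum-of-squares clustering in fixed dimension [6, 12] impose no size constraints. The polynomial-time planar scheme of [5] concerns upper bounds and unsquared distances.

### 1.1 Our contribution

We prove that problem (1) has a deterministic polynomial-time approximation scheme for $d=2$, the setting of the reduction in [17]. Neither the ratio nor the exponent of the running time depends on $k$. To our knowledge, no such scheme has been published.

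The proof has two new ingredients.

1. **A substitute for the triangle inequality.** We let a record travel to its centre in several legs and pay only the sum of their squared lengths, plus a toll at each stop that depends on the local density. We show that any such solution can be converted into a $k$-partition of almost the same cost.
2. **A connected separator made of single-scale pieces.** Its $O(\log n)$ portals form a tree along which the scale changes gradually. Rounding errors can therefore be passed from one portal to the next, and for fixed $\varepsilon$ an average of $O(1)$ bits per portal suffices.

The closest earlier work to the second ingredient is Le's embedding of planar graphs into treewidth $O(\log n/\varepsilon)$ [15], which improves on [7]. Three devices used below appear there: sites defined by balls of equal mass, thickening of a separator in a normalized distance, and a minimax argument over edge weights. Low treewidth alone gives only quasi-polynomial tables for our problem, because each portal carries an integer flow. Compact encodings of portal data along a line or a shortest path are used in [2, 5, 8].

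### 1.2 Plan of this paper

Section 2 collects definitions and standard facts. Section 3 states and proves the result. Section 4 contains concluding remarks.

## 2 Background

All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Logarithms are binary, and powers of two may have negative exponents.

**Definition 1**
An *assignment* maps each record $x$ to a centre $c(x)\in\mathbf R^2$, so that every centre used receives at least $k$ records. Its cost is $\sum_x|x-c(x)|^2$.

An assignment defines a $k$-partition whose $SSE$ is at most its cost.

**Proposition 1 (standard rounding)**
To obtain an approximation scheme, it suffices to treat distinct integer points in $[0,\Delta]^2$, where $\Delta=O(n^5/\varepsilon)$ is a power of two. It also suffices to compete with $OPT^*$, the least cost of an assignment with integer centres in this square.

**Proof:** Let $r$ be the least radius such that the closed disc of radius $r$ about every record contains $k$ records. If $r=0$ then $OPT=0$, attained by grouping equal records. Otherwise take a rational $t\in[r,2r]$. Some optimal group has two records at distance at least $r$, so $OPT\ge t^2/8$. Joining records at distance at most $t$ gives components of size at least $k$, so $OPT\le n^3t^2$.

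Hence records more than $2n^2t$ apart are never in one optimal group. The instance splits into independent instances of diameter at most $2n^3t$. Move the records, each by at most $2ng$, to distinct points of a grid of mesh $g=\varepsilon t/n^2$, and round centres to that grid. By Minkowski's inequality, the square root of any cost changes by $O(\varepsilon t)=O(\varepsilon)\sqrt{OPT}$. Finally rescale. QED

A vertex set is *connected* if it induces a connected subgraph. Two sets *touch* if they intersect or are joined by an edge.

**Proposition 2 (plane duality and Euler's formula; see [9])**
Let $G=(V,E)$ be a plane triangulation.

a) If $D$ and $V\setminus D$ are non-empty and connected, then the vertices of $D$ with a neighbour outside $D$ form a connected set.

b) An edge set with all degrees even is the boundary, modulo 2, of exactly two sets of faces, and these are complementary.

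c) A simple bipartite minor of $G$ has at most twice as many edges as vertices.

Part a) holds because the edges leaving $D$ form a cycle of the dual graph.

**Definition 2**
A *graded triangulation* is a plane triangulation with positive integer vertex weights such that $w_u\le4w_v$ for adjacent $u,v$. The edge $uv$ has length $\max(w_u,w_v)$. From now on $d$ denotes the resulting distance, and $B(v,r)$ a closed ball.

**Definition 3**
An *$(h,N)$-network* over a graded triangulation $G$ is a directed multigraph, each of whose *nodes* is located at a vertex of $G$. Each arc $a$ has a rational cost $c_a\ge0$ and a *track*, which is a path of $G$ joining the locations of its ends. Let $\omega_a$ be the total weight of the vertices on the track. We require the following.

- **(N1)** Distinct nodes at equal or adjacent vertices are joined in both directions by *service arcs*, whose track is that vertex or edge.
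- **(N2)** Each vertex hosts between 1 and $h$ nodes and lies on the tracks of at most $h$ arcs.
- **(N3)** $c_a\le h\omega_a$, and $\omega_a\le hw_v$ for every $v$ on the track of $a$.
- **(N4)** The number of vertices, the number of arcs, the weights and $h$ are at most $N$.

Each vertex $v$ also has a function $g_v$ from integer vectors on its nodes to $\mathbf Q_{\ge0}\cup\{\infty\}$. It is given as a table, and is infinite if some entry exceeds $N$ in absolute value.

A *flow* is a non-negative integer vector $f$ on the arcs. Let $\partial f$ be its outflow minus inflow at each node, and put

$$\mathrm{cost}(f)=\sum_ac_af_a+\sum_vg_v(\partial f|_v),\qquad \|f\|=\sum_a\omega_af_a.$$

By (N1), nodes at $u$ and $v$ are joined by a *service path* of norm at most $2d(u,v)+w_u$.

## 3 Main result

**Theorem 1**
There is a deterministic algorithm which, given $n\ge2$ records in $\mathbf Q^2$, an integer $1\le k\le n$ and a rational $\varepsilon\in(0,1)$, returns a $k$-partition with $SSE\le(1+\varepsilon)OPT$. Its running time is $n^{(1/\varepsilon)^{O(1)}}$ times a polynomial in the input length.

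Sections 3.1 and 3.2 reduce Theorem 1 to the following statement, which is proved in Sections 3.3 and 3.4.

**Theorem 2**
Given an $(h,N)$-network over a graded triangulation and $\gamma\in(0,1)$, one can deterministically find a flow $f'$ such that

$$\mathrm{cost}(f')\le\mathrm{cost}(f)+\gamma\|f\|$$

for every flow $f$ with $\|f\|\le N$. The running time is $N^{(h/\gamma)^{O(1)}}$ times a polynomial in the input length.

### 3.1 Routes with stops

Take an instance as in Proposition 1. Let $\eta\le2^{-12}$ be a power of two, and put $K=\eta^{-4}$. If $n<2Kk$, an assignment uses fewer than $2K$ centres. We can then enumerate the sets of centres and solve a minimum-cost flow problem for each. So assume $n\ge2Kk$.

For $z\in\mathbf R^2$, let $\rho(z)$ be the radius of the smallest closed disc about $z$ containing $2Kk$ records. The function $\rho$ is 1-Lipschitz, and $\rho\ge1$.

A *route* of a record $x$ is a sequence $x=z_0,z_1,\dots,z_s$ of points. The last point is its *centre*, the inner points are its *stops*, and consecutive pairs are its *legs*. Its cost is

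$$\sum_{i=1}^s|z_i-z_{i-1}|^2+K\sum_{i=1}^{s-1}\rho(z_i)^2.$$

A *routing* gives each record a route, so that every centre used ends at least $k$ routes. Stops are counted with multiplicity.

**Lemma 1**
From a routing of cost $\Gamma$ with rational points, one can compute in polynomial time an assignment of cost at most $(1+O(\eta))\Gamma$.

**Proof:**

*Depots.* Consider the closed discs of radius $\rho(z)$ about the stops $z$, in order of increasing radius. Keep a disc if it is disjoint from those already kept. A kept disc $D$ is a *depot*, with centre $o_D$ and radius $r_D$. Choose $2Kk$ records in it as its *residents*. Attach each stop $z$ to a depot that meets its disc and has radius at most $\rho(z)$. This depot lies within $3\rho(z)$ of $z$.

A resident of $D$ is *expensive* if its route costs at least $r_D^2/\eta^2$. A depot is *congested* if it has more than $Kk$ attached stops or more than $Kk$ expensive residents. Each attached stop pays at least $r_D^2/\eta^2$, so

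$$\sum_{D\text{ congested}}Kk\,r_D^2\le2\eta^2\Gamma. \qquad (2)$$

*Trips.* In each uncongested depot, give every attached stop $z$ its own inexpensive resident $y(z)$. The *successor* of the leg ending at $z$ is the first leg of the route of $y(z)$. It starts within $3\rho(z)$ of $z$ and has length at most $\rho(z)/\eta$. If it ends at a stop $z'$, then $K\rho(z')^2<\rho(z)^2/\eta^2$, that is,

$$\rho(z')<\eta\rho(z). \qquad (3)$$

The successor map is injective, and by (3) it has no cycles. It therefore partitions the legs into maximal sequences, which we call *trips*.

A trip ends at a centre or at a stop of a congested depot $D$. Its *target* is that centre or $o_D$, respectively. At least $k$ trips end at each centre. The *origin* of a trip is defined as follows.

- If the trip starts at a stop or resident of a congested depot $D$, its origin is $o_D$.
- If it starts at another stop $z$, its origin is the record $y(z)$.
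- If it starts at another record, its origin is that record.

Each record that is not a resident of a congested depot is the origin of exactly one trip.

Let the *length* $\ell$ of a trip be the distance from its origin to its target. Compare it with the length of the first leg. If that leg ends at a stop $z$, then by (3) the target is within $O(\rho(z)/\eta)$ of $z$. If it starts at a stop $z$, the origin is within $3\rho(z)$ of $z$. If it starts at a resident of a congested depot $D$, the origin is within $r_D$ of that resident.

We have $\sum_z\rho(z)^2\le\eta^4\Gamma$. Together with (2) and Minkowski's inequality, this gives

$$\sum_{\text{trips}}\ell^2\le(1+O(\eta))\Gamma. \qquad (4)$$

*A provisional assignment.* Send every record that is an origin to the target of its trip. For a congested depot $D$, call the trips from $D$ that end at centres its *orders*. Fill the $Kk$ longest orders, or all of them if there are fewer, with distinct residents of $D$. Send the remaining residents, at least $k$ of them, to $o_D$. By (2) and (4), the cost so far is at most $(1+O(\eta))\Gamma$.

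Each unfilled order leaves a *vacancy* at its target. At every location in use, records and vacancies together number at least $k$. We preserve this invariant while removing all vacancies. Vacancies at a location that holds $k$ records can simply be deleted. In particular, we delete those of length zero.

*Removing vacancies.* A vacancy of length $\ell$ has *scale* $2^i$ if $\ell\le2^i<2\ell$. Two vacancies are in the same *class* if they have the same scale $2^i$ and lie in the same half-open square of a fixed grid of mesh $\eta2^i$. Process the classes in order of increasing scale.

While the current class has a vacancy, take its location $c$. If $c$ holds at least $k$ records, delete its vacancies. Otherwise close $c$, as follows.

1. Delete all vacancies at $c$.
2. Use the records at $c$ to fill other vacancies of the class, as long as there are any.
3. Send any remaining records to $o_D$, for a depot $D$ that issued a vacancy of this class.

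Step 3 moves records at most once per class. It moves fewer than $k$ records by $O(2^i)$, and they never move again, because $o_D$ is never closed.

At a given scale, Step 2 keeps a record inside one square. So its total displacement in Step 2, over all scales, is $O(\eta)$ times the largest scale at which it fills a vacancy. The sum of squared displacements is therefore at most

$$O(\eta^2)\sum_{\text{vacancies}}4^i+O(k)\sum_{\text{classes}}4^i.$$

The first term is $O(\eta^2)\Gamma$ by (4). For a depot $D$ with unfilled orders, let $\ell_D$ be the length of its shortest filled order. Its vacancies have scales below $2\ell_D$ and occupy $O(\eta^{-2})$ classes per scale. Also $\sum_DKk\,\ell_D^2=O(\Gamma)$ by (4). So the second term is $O(\eta^{-2}/K)\Gamma=O(\eta^2)\Gamma$. Minkowski's inequality completes the proof. QED

### 3.2 From routes to a network

**Lemma 2**
In time $\Delta^{(1/\eta)^{O(1)}}$ one can construct an $(h,N)$-network, with $h=(1/\eta)^{O(1)}$ and $N=(\Delta/\eta)^{O(1)}$, such that:

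i) a flow of finite cost $\Gamma$ yields in polynomial time a routing of cost at most $(1+2\eta)\Gamma$;

ii) some flow $f$ has $\mathrm{cost}(f)\le(1+O(\eta))OPT^*$, $\|f\|=O(\eta^{-25})OPT^*$ and $\|f\|\le N$.

**Proof:**

*The triangulation.* Start with $[-4\Delta,4\Delta]^2$, and quarter a square whenever its side exceeds one eighth of the value of $\rho$ at its centre. Call the final squares *cells*. For a cell $v$ of side $s_v$, we have $\rho\ge8s_v$ at its centre and $\rho<16s_v$ at one corner. Let $v^+$ be the concentric square of side $2s_v$. Then

$$6s_v\le\rho\le19s_v\quad\text{on }v^+. \qquad (5)$$

Thus $v^+$ contains fewer than $2Kk$ records. Sides are powers of two, so every cell meeting $v^+$ has side within a factor 2 of $s_v$, and $s_v\ge1/16$. Put $w_v=(16s_v)^2$.

Join cells that share a boundary segment, and add one diagonal wherever four cells meet. By (5), cells on the outer boundary have sides between $\Delta/4$ and $\Delta$. Join them to one extra vertex of weight $(8\Delta)^2$. The result is a graded triangulation $G$ of bounded degree with $O(\Delta^2)$ vertices.

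*Homes.* Call an integer point $c\in[0,\Delta]^2$ *dense* if the closed disc of radius $\eta^5\rho(c)$ about it contains at least $k/2$ records. We claim that, in the union of these dense discs, the component containing a dense point $c$ lies within $\rho(c)/100$ of $c$.

Otherwise the component meets every circle about $c$ of radius $10j\eta^5\rho(c)\le\rho(c)/100$, for $j=0,1,\dots$. A dense disc meeting such a circle has radius at most $2\eta^5\rho(c)$. Choosing one disc for each circle gives at least $\eta^{-5}/1000$ disjoint dense discs. They contain at least $2Kk$ records, all at distance less than $\rho(c)$ from $c$. This is a contradiction.

For each component, choose a cell $v$ containing one of its dense points, and make $v$ the *home* of all points of the component. By the claim and (5), the component lies in $v^+$. The home of any other point is a cell containing it. Let $X_v$ be the set of records with home $v$.

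*Nodes and arcs.* The *ports* of a cell $v$ are the points of a grid of mesh $\eta^6s_v$ on $v^+$. The extra vertex has no records and one port, at a corner of the initial square. Each port $p$ gives two nodes $p^{in}$ and $p^{out}$ at its vertex. A service arc between nodes of ports $p$ and $q$ costs

$$|p-q|^2+K\rho(p)^2+K\rho(q)^2.$$

Let $L=C\eta^{-15}$, with $C$ a large constant. Suppose that cells $u,v$, possibly equal, are joined by a path of cells whose total weight is at most $L$ times its least weight. This can be tested by one shortest-path computation for each possible least weight. For all ports $p$ of $u$ and $q$ of $v$, add one *direct arc* from $p^{out}$ to $q^{in}$, with cost $|p-q|^2$ and such a path as its track.

Such a track through a cell $u'$ consists of at most $L$ cells of weight at least $w_{u'}/L$, all within Euclidean distance $O(L\sqrt{w_{u'}})$ of $u'$. There are only $O(L^3)$ such cells. Hence (N2) and (N3) hold with $h=(1/\eta)^{O(1)}$.

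*Vertex costs.* The value $g_v(b)$ is infinite unless the entries of $b$ lie in $[0,n]$ at out-nodes and in $[-n,0]$ at in-nodes. In that case it is the least cost of the following local task, or infinity if the task is infeasible.

- Choose at most $4K$ integer points of $[0,\Delta]^2$ and any ports of $v$ as centres.
- At each port $p$, export $b(p^{out})$ records of $X_v$, paying $|x-p|^2/\eta$ for a record $x$.
- Assign each other record $x\in X_v$ to a chosen centre $c$, paying $|x-c|^2$.
- At each port $q$, import $-b(q^{in})$ units and assign each to a chosen centre $c$, paying $|q-c|^2/\eta$.

Every chosen centre must receive at least $k$ records and units in total. Enumeration and minimum-cost flow compute all the tables in the stated time.

*Proof of i).* Decompose the flow into unit paths and discard cycles. The paths match exported records to imported units, and hence to centres. Give each exported record the route that stops at both ends of every service arc on its path. Give each other record the route without stops to its local centre.

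No two direct arcs are consecutive. So a leg other than a service arc combines at most one export, one direct arc and one import. The bound follows from

$$(a+b+c)^2\le(1+2\eta)(a^2/\eta+b^2+c^2/\eta).$$

*Proof of ii).* Take an assignment of cost $OPT^*$. Call a record $x$ *close* if $|x-c(x)|\le\eta^5\rho(c(x))$. Call a centre *tight* if at least half of its records are close, and *loose* otherwise.

A tight centre is dense, so it has the same home $v$ as its close records. We assign these records locally. Since $|X_v|<2Kk$, at most $4K$ tight centres have home $v$. We replace each loose centre by the nearest port of its home.

Call all records not assigned locally *travellers*. Then

$$\sum_{x\text{ traveller}}\big(\rho(x)^2+\rho(c(x))^2\big)=O(\eta^{-10})OPT^*. \qquad (6)$$

Indeed, if $x$ is not close, both radii are $O(\eta^{-5})|x-c(x)|$. A close traveller has $\rho(x)\le2\rho(c(x))$, and can be charged to a distinct record of its group that is not close.

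Let $x$ be a traveller with original centre $c$, and put $K_1=K/\eta$. Starting with the segment $[x,c]$, split a segment $[a,b]$ at an inner point $z$ whenever

$$K_1\rho(z)^2\le2|a-z|\,|z-b|.$$

The division points $x=z_0,\dots,z_s=c$ always satisfy

$$\sum_i|z_i-z_{i-1}|^2+K_1\sum_{0<i<s}\rho(z_i)^2\le|x-c|^2. \qquad (7)$$

Since $\rho\ge1$, the process ends.

Consider a final segment, of length $\ell$, and let $r$ be the minimum of $\rho$ on it. Suppose $\ell\ge4r$. Then some point $z$ of the segment is within $r$ of a minimizer and at least $r$ from both ends. As the segment was not split there, $4K_1r^2\ge K_1\rho(z)^2>r\ell$. So $\ell\le4K_1r$ in every case.

By (5), the segment meets $O(K_1)$ cells, with weights between $\Omega(r^2)$ and $O(K_1^2r^2)$. The homes of its ends are therefore joined by a path of weight $O(K_1^3)$ times its least weight. For large $C$, their ports are joined by direct arcs.

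Let $p_i$ be the port of the home of $z_i$ nearest to $z_i$, so that $|p_i-z_i|\le\eta^6\rho(z_i)$. Export $x$ and send it along

$$p_0^{out},\ p_1^{in},\ p_1^{out},\ \dots,\ p_s^{in}.$$

By (7), the cost of this, including export and import, is at most

$$(1+O(\eta))|x-c|^2+O(\eta^{11})\big(\rho(x)^2+\rho(c)^2\big).$$

Its norm is $O(L)(|x-c|^2+\rho(x)^2)$. Summing and using (6) gives the first two bounds in ii). Since $OPT^*\le2n\Delta^2$ and $n\le(\Delta+1)^2$, a suitable $N$ exists. QED

### 3.3 Connected separators with gradually changing scale

In this section $G$ is any graded triangulation, $m$ is a power of two exceeding a sufficiently large constant, and $\theta=m^{-2}$. We are given non-negative rational measures $\nu\le\mu$ on $V$ with

$$1\le\mu(V)\le2,\qquad\nu(V)\le1,\qquad\nu(v)\le1/2\ \text{ for all }v.$$

We refer to $\mu$ as *mass*. All constructions in this section take polynomial time.

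A component of $G-S$ is *heavy* if its $\nu$-measure exceeds $1/2$. There is at most one. The set $S$ is *balanced* if there is none. The *closure* $\mathrm{cl}(S)$ consists of $S$ and all components of $G-S$ that are not heavy. Closure is monotone and idempotent, and it preserves connectedness.

*Sites.* Let $r(v)$ be the least radius with $\mu(B(v,r(v)))\ge\theta$. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. The centres of the kept balls form the set $Z$ of *sites*. Then $|Z|\le2m^2$ and $d(v,Z)\le2r(v)$. Define

$$R(v)=\min_{z\in Z}\big(d(v,z)+w_z\big).$$

The function $R$ is 1-Lipschitz, and $R(v)\ge w_v$ with equality at sites. An edge at $v$ has length at most $4R(v)$. For $v\notin Z$ we have $R(v)\le2d(v,Z)\le4r(v)$, so

$$B(v,R(v)/5)\text{ contains no site and has mass less than }\theta. \qquad (8)$$

The *halo* of $v\notin Z$ is $H(v)=B(v,R(v)/20)$. The halo of a site is empty, and $H(S)=\bigcup_{v\in S}H(v)$. By the Lipschitz property,

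$$H(H(v))\subseteq B(v,R(v)/5). \qquad (9)$$

A *piece* with *marker* $y$ is a connected set $S$ containing $y$ such that:

- $R(u)=\Theta(R(y))$ and $d(u,y)=O(R(y))$ for all $u\in S$;
- $\mu(H(S))=O(\theta)$;
- $S$ contains no site, except possibly $y$.

**Lemma 3**
Every vertex $v$ lies in the closure of a piece $S_v$, and these pieces can be chosen with only $O(m^2)$ distinct markers.

**Proof:** For each *level* $i\ge0$, let $U_i=\{v:R(v)\le2^i\}$. For each $v$, take a nearest site $z(v)$ among those attaining $R(v)$. Fix a shortest path to it, the *descent* from $v$. Along the descent, $R$ decreases by exactly the length travelled, and only the last vertex is a site.

*Clusters.* Let $Y_i$ be a maximal subset of $Z\cap U_i$ with pairwise distances greater than $2^{i-2}$. Any other site in $U_i$ is within $2^{i-2}$ of some $y\in Y_i$. This forces $w_y\le2^{i-2}$, so a shortest path between the two stays in $U_i$. Descents from $U_i$ also stay in $U_i$. A shortest-path forest from $Y_i$ in $G[U_i]$ therefore partitions $U_i$ into connected *clusters* of radius at most $2^{i+1}$.

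For a constant $C$, let $n_i$ count the members of $Y_i$ that are within $C2^i$ of another member. We claim that

$$\sum_in_i=O(|Z|). \qquad (10)$$

Let $\mathrm{cov}(r)$ be the least number of parts in a partition of $Z$ into sets of diameter at most $r$. In an optimal partition for $r=2^{i-2}$, the $n_i$ counted points lie in different parts. The graph joining those at distance at most $C2^i$ has a spanning forest of stars, each with at least two vertices. Merging parts along the stars gives

$$\mathrm{cov}(2^{i+C'})\le\mathrm{cov}(2^{i-2})-n_i/2$$

for a constant integer $C'$. Summing over $i$ proves (10).

*Rings.* Let $Q$ be a component of $G[U_i]$ and $Q'$ a component of $G-Q$. The vertices of $Q'$ with a neighbour in $Q$ form a *ring* $T$ of level $i$. It is connected by Proposition 2a), and $2^i<R\le5\cdot2^i$ on it.

Call the ring *main* if $\nu(Q')>1/2$. If it is main, then $V\setminus Q'\subseteq\mathrm{cl}(T)$. If it is not, then $Q'\subseteq\mathrm{cl}(T)$.

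Consider three conditions on a subset of $T$:

(a) it contains a site;

(b) its halo has mass at least $\theta$;

(c) it is adjacent to at least three clusters of level $i$.

The ring is *small* if $T$ satisfies none of them. Otherwise, from each $t\in T$ grow a connected subset of $T$, one vertex at a time, until a condition first holds. Call this set the *stub* of $t$. Its *type* is the first of (a), (b), (c) that it satisfies.

Small rings and stubs have halo mass less than $2\theta$, by (8). They also have diameter $O(2^i)$ in $d$. This is because, apart from the last vertex of a stub, they are connected and adjacent to at most two clusters, and each of their vertices is adjacent to one.

*Markers.* There are four kinds of marker.

1. Every site is a marker.
2. Choose a maximal family of stubs of type (b), over all levels, with pairwise disjoint halos. It has at most $2m^2$ members. Mark one vertex in each.
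3. At each level, choose a maximal family of disjoint stubs of type (c), and mark one vertex in each. Suppose there are $s$ of them at level $i$. For a suitable $C$, the centres of all clusters adjacent to them are counted by $n_i$. Contract these stubs and clusters. Proposition 2c) gives $3s\le2(s+n_i)$, so $s\le2n_i$. By (10), this kind contributes $O(m^2)$ markers in total.
4. For a site $z\in U_i$, let $Q_i(z)$ be its component in $G[U_i]$. If some $Q_i(z)$ has a small main ring, take the largest such level $j(z)$. Call the ring $T(z)$ and the corresponding heavy component $Q'(z)$. Mark one vertex of $T(z)$.

*The piece of a vertex.* Fix $v$ and put $z=z(v)$. If $T(z)$ exists and $v\notin Q'(z)$, take $S_v=T(z)$. Assume from now on that this is not the case.

Call a level $i$ *relevant* if $w_z\le2^i<R(v)$. For such $i$, let $t_i$ be the last vertex of the descent outside $U_i$. It lies on the ring $T_i$ defined by $Q_i(z)$ and the component of $G-Q_i(z)$ containing $v$. Call a relevant level *good* if $T_i$ is main or is not small.

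If there is a good level, let $i$ be the largest one and put $t=t_i$. Otherwise put $t=z$. We first build a connected set that contains $t$ and has $v$ in its closure.

Let $i'$ be the lowest relevant level above all good levels. If $i'$ exists, then $T_{i'}$ is small and not main, so $v\in\mathrm{cl}(T_{i'})$. Take $T_{i'}$ together with the descent from $t_{i'}$ to $t$. If $i'$ does not exist, take the descent from $v$ to $t$.

In either case $R(t)\le R\le10R(t)$ on the part of the descent that is used, so its length is $O(R(t))$. Its non-site vertices are therefore covered by the halos of $O(1)$ of them. By (8) and (9), its halo has mass $O(\theta)$.

It remains to connect $t$ to a marker.

- If $t=z$, it is already a marker.
- Suppose $T_i$ is small, and hence main. Then $j(z)\ge i$. Since $v\in Q'(z)$, we have $v\notin Q_{j(z)}(z)$, so $j(z)$ is relevant and $T_{j(z)}=T(z)$. This level is good, so $j(z)=i$. Add $T(z)$, which contains $t$ and a marker.
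- Suppose $T_i$ is not small. Add the stub of $t$.
  - For type (a), its unique site is the marker.
  - For type (c), also add a chosen stub of the same level that meets it.
  - For type (b), some $u$ in this stub and some $u'$ in a chosen stub have a common vertex $u''\in H(u)\cap H(u')$. Add the chosen stub and shortest paths from $u$ and $u'$ to $u''$. Here $R(u')=\Theta(R(u))$. The paths lie in $H(u)\cup H(u')$, so by (8) and (9) they contain no site and have halo mass less than $2\theta$.

In every case the resulting set is a piece. QED

The next lemma combines a layering argument in the style of Lipton and Tarjan [16] with a coning argument in the style of Gromov [13]. It allows the given sets to overlap arbitrarily.

**Lemma 4**
Suppose each vertex $v$ is given a connected set $F_v$ containing both $v$ and a marker $y(v)$. Suppose the distinct markers have weights $a(y)\ge1$ with $\sum_ya(y)^2\le A^2$. Then one can find $v_1,\dots,v_J$ such that $\bigcup_jF_{v_j}$ is connected and balanced, and $\sum_ja(y(v_j))=O(A)$.

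**Proof:** A *chain* is a list of sets $F_v$ with connected union. Its weight is the sum of the weights of their markers, with repetition.

Put $\Phi_y=\bigcup_{y(v)=y}F_v$, and join two markers if their sets $\Phi_y$ touch. This marker graph is connected. Given a path from $y$ to $y'$ in it, any vertex of $\Phi_y$ and any vertex of $\Phi_{y'}$ lie in a common chain of at most twice the weight of the path.

*Layers.* Fix a root marker. Let $\ell(y)$ be the least weight of a path from the root to $y$, counting both ends. Put $\ell^-(y)=\ell(y)-a(y)$ and $I(y)=[\ell^-(y),\ell(y)]$. Adjacent markers satisfy $\ell^-(y')\le\ell(y)$. Since

$$\int\sum_{y:\,t\in I(y)}a(y)\,dt\le A^2,$$

for each $j\ge0$ we can choose $t_j\in[3jA,(3j+1)A]$ such that the markers with $t_j\in I(y)$ have total weight at most $A$.

Let $W_j$ be the union of the sets $\Phi_y$ with $\ell^-(y)\le t_j$. It is connected, and all its neighbours lie in $W_{j+1}$. Partition $V$ into the following *parts*: $W_0$, and $D\cap W_{j+1}$ for each $j$ and each component $D$ of $G-W_j$. Every face of $G$ meets at most two parts.

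We claim that any two vertices of one part lie in a chain of weight $O(A)$. This is clear for $W_0$. For a part $D\cap W_{j+1}$, let $D^*\subseteq W_j$ be the set of outside neighbours of $D$. It is connected by Proposition 2a).

Each vertex of $D^*$ lies in some $\Phi_y$ with $\ell^-(y)\le t_j$. It has a neighbour $v\in D$, so $\ell(y)\ge\ell^-(y(v))>t_j$. Thus $t_j\in I(y)$. It follows that any two vertices of $D^*$ lie in a chain of weight at most $2A$.

A vertex of the part lies in some $\Phi_y$ with $\ell^-(y)\le t_{j+1}$. Follow a lightest marker path from $y$ towards the root until $\ell^-\le t_j$. This uses weight at most $6A$. The resulting chain reaches $W_j$, so it meets $D^*$. The claim follows.

*Coning.* Choose a base vertex in each part. Join each $v$ to the base of its part by a path $\Pi_v$ inside a chain of weight $O(A)$. For each pair of adjacent parts, fix one edge $u_0v_0$ between them.

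For an edge $e=uv$ within a part, put $C_e=\Pi_u+uv+\Pi_v$, as an edge set modulo 2. For an edge between two parts, add also $\Pi_{u_0}+u_0v_0+\Pi_{v_0}$. All degrees in $C_e$ are even. For a face $t$, the sets $C_e$ of its three edges sum to the boundary of $t$, because $t$ meets at most two parts.

Let $\Omega_e$ be the vertex set of all paths used to define $C_e$. Let $\Omega_t$ be the union of the three sets $\Omega_e$ of the face $t$. Each $\Omega_t$ lies in a chain of weight $O(A)$, so it suffices to show that some $\Omega_t$ is balanced.

Suppose none is. Then each $G-\Omega_e$ has a heavy component. All faces incident with that component lie in the same one of the two sets given by Proposition 2b) for $C_e$. Let $D_e$ be the other set.

For a face $t$, the sum $\{t\}+\sum_{e\in t}D_e$ has empty boundary. It omits every face incident with the heavy component of $G-\Omega_t$, so it is empty. Now add these identities over all faces $t$. Each $D_e$ occurs twice and cancels. We conclude that the set of all faces is empty, a contradiction. QED

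**Lemma 5**
One can compute the following objects:

- a partition $V=V_1\cup V_2$ with $\nu(V_1),\nu(V_2)\le3/4$;
- a tree on $J=O(m)$ indices, each index $j$ having a vertex $y_j$ and a *scale* $\delta_j$, which is a power of two with $w_{y_j}\le\delta_j=O(\sum_vw_v)$;
- a set of vertices, called *gates*, meeting every edge between $V_1$ and $V_2$.

Each gate $u$ has an index $j(u)$ and a *range* $\kappa_u$, which is a power of two in $[1,4m^2]$. It is either *exact* or *ordinary*, and ordinary gates have range 1. Moreover:

i) adjacent indices $i,j$ satisfy $\delta_i=\Theta(\delta_j)$ and $d(y_i,y_j)=O(\delta_j)$;

ii) every gate satisfies $d(u,y_{j(u)})+w_u=O(\delta_{j(u)})$;

iii) $\displaystyle\sum_{u\text{ exact}}(1+\log\kappa_u)=O(m)$ and $\displaystyle\sum_{u\text{ gate}}\frac{\mu(u)\,\delta_{j(u)}}{w_u\kappa_u}=O(1/m)$.

**Proof:** For each marker $y$ of Lemma 3, let $\kappa(y)$ be the least power of two that is at least $\max(1,\mu(y)/\theta)$. Put $a(y)=1+\log\kappa(y)$. Then $\sum a(y)^2\le3\sum\kappa(y)=O(m^2)$. Apply Lemma 4 with $F_v=\mathrm{cl}(S_v)$. We obtain pieces $S_1,\dots,S_J$ of total marker weight $O(m)$, whose closures have a connected and balanced union.

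Repeatedly discard a piece that lies in the closure of another. This does not change the union of the closures.

If two remaining pieces $S_i,S_j$ do not touch, each lies in the heavy component left by the other. Then $\mathrm{cl}(S_j)$ does not touch $S_i$. Being connected, it lies in the heavy component of $G-S_i$, so it does not touch $\mathrm{cl}(S_i)$ either. Hence $S=\bigcup_jS_j$ is connected. It is also balanced, because its closure contains a balanced set.

Take a spanning tree of the touching relation on the pieces. Let $y_j$ be the marker of $S_j$, and let $\delta_j$ be $R(y_j)$ rounded up to a power of two. This gives i). Also $\mu(H(S))=O(J\theta)=O(1/m)$.

The components of $G-S$ and the single sites in $S$ each have $\nu$-measure at most $1/2$. Divide them into two collections of measure at most $2/3$ each. Let $V_0$ be the union of the first collection. Define

$$\chi(u)=\min_{v\in S\setminus Z}\frac{d(u,v)}{R(v)},$$

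and let $v(u)$ attain the minimum. If $S\subseteq Z$, put $\chi=\infty$. For $t\in[0,1/20]$, put

$$V_1=V_0\cup\{u:\chi(u)\le t\},\qquad V_2=V\setminus V_1.$$

The vertices added to $V_0$ include $S\setminus Z$ and lie in $H(S)$. So both sides have $\nu$-measure at most $3/4$ when $m$ is large.

The exact gates are the sites $u\in S$, with range $\kappa(u)$ and the index of a piece containing $u$. Such a gate is the marker of that piece, and $\delta_{j(u)}\le2w_u$. So these gates satisfy ii) and the first bound in iii), and each contributes $O(\theta)$ to the second sum.

The ordinary gates are the vertices $u$ with

$$\chi(u)\le t<\chi(u)+4w_u/R(v(u)).$$

Give such a gate the index of a piece containing $v(u)$. Since $u\in H(v(u))$, property ii) holds.

Consider an edge $uu'$ with $u\in V_1$, $u'\in V_2$ and no exact end. Then $u'$ lies in a component of $G-S$ outside $V_0$, so $u\notin V_0$. Therefore

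$$\chi(u)\le t<\chi(u')\le\chi(u)+4w_u/R(v(u)),$$

and $u$ is an ordinary gate.

For uniformly random $t$, a vertex $u\in H(S)$ is an ordinary gate with probability $O(w_u/\delta_{j(u)})$. The expected contribution of ordinary gates to iii) is thus $O(\mu(H(S)))=O(1/m)$. There are only polynomially many distinct outcomes, and we take the best. QED

### 3.4 The dynamic program

We now prove Theorem 2. Put $\beta=\gamma/(6h)$, and let $m=\Theta(h^3\gamma^{-1}\log N)$ be a sufficiently large power of two.

*One cut.* Let $\xi$ be a non-negative rational vector on the arcs, called the *design vector*, and let $\nu$ be as in Section 3.3. Apply Lemma 5 with

$$\mu(v)=\nu(v)+\frac{w_v}{\|\xi\|}\sum_{a:\ v\text{ on the track of }a}\xi_a.$$

If $\xi=0$, replace the second term by $1/|V|$.

We create a tree of *portals*. Each portal $\pi$ has a node, a scale $\delta_\pi$ and a range $\kappa_\pi$. For each index $j$, create a portal at a node of $y_j$, with scale $\delta_j$ and range 1. Join these portals by the tree of Lemma 5, and choose one as the root.

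An arc is *crossing* if its ends are located on different sides. For each crossing arc $a$, choose a gate $u$ on its track, and define a portal $\pi(a)$ as follows.

- If $u$ is ordinary, $\pi(a)$ is the portal of $j(u)$.
- If $u$ is exact, $\pi(a)$ is a new portal at the tail of $a$, with scale $\delta_{j(u)}$ and range $\kappa_u$. It is a child of the portal of $j(u)$.

Put $\alpha_\pi=1+\log\kappa_\pi$, and write $\alpha(P)=\sum_{\pi\in P}\alpha_\pi$. By (N2) and Lemma 5, the sum of all $\alpha_\pi$ is $O(hm)$.

By (N3) and Lemma 5, a portal $\pi$ is joined to its parent by a service path of norm $O(h\delta_\pi)$. The tail of a crossing arc $a$ is joined to $\pi(a)$ by one of norm $O(h\delta_{\pi(a)}/\kappa_{\pi(a)})$, which is empty in the exact case. Let $e_\pi$ and $e_a$ be the flows that traverse these paths once in each direction. Define the linear maps

$$\mathcal E(f)=\sum_{a\text{ crossing}}f_a\frac{\delta_{\pi(a)}}{\kappa_{\pi(a)}},\qquad Y(f)=\sum_{a\text{ crossing}}f_ae_a+\frac{2\mathcal E(f)}m\sum_{\pi\ne\text{root}}\frac{e_\pi}{\delta_\pi}.$$

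Then $\|Y(f)\|=O(h^2)\mathcal E(f)$ for $f\ge0$. Lemma 5 iii) gives $\mathcal E(\xi)=O(\|\xi\|/m)$.

Let $f^{(i)}$ be the restriction of $f$ to the arcs with head located in $V_i$, and put $L_if=f^{(i)}+Y(f)$. The maps $L_i$ have non-negative coefficients, and

$$L_1f+L_2f\ge f,\qquad \|L_1\xi\|+\|L_2\xi\|\le\big(1+O(h^2/m)\big)\|\xi\|. \qquad (11)$$

Let $\mathbf 1_\pi$ be the unit vector at the node of $\pi$, and let $C$ be a large constant. A vector $\varphi=\sum_\pi\varphi_\pi\mathbf 1_\pi$ is *admissible* if the $\varphi_\pi$ are integers in $[-4N,4N]$ and the following holds. For some power of two $\lambda\in[(Nm)^{-C},(Nm)^C]$ and some integers $n_\pi$,

$$\varphi_\pi=n_\pi\lambda/\delta_\pi\ \ (\pi\ne\text{root}),\qquad\sum_{\pi\ne\text{root}}|n_\pi|/\kappa_\pi\le Chm. \qquad (12)$$

**Lemma 6**
For every flow $f$ with $\|f\|\le2N$, there are an admissible vector $\varphi$ and flows $f_i\le L_if$ such that

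$$\partial f_1=(\partial f)|_{V_1}+\varphi,\qquad\partial f_2=(\partial f)|_{V_2}-\varphi.$$

**Proof:** The flows $f^{(1)},f^{(2)}$ satisfy these equations with $\varphi$ replaced by a signed sum of the terms $f_a\mathbf 1_{\mathrm{tail}(a)}$, over the crossing arcs $a$. For each such arc, add to each flow $f_a$ units along the appropriate direction of $e_a$. The equations then hold with a vector $\psi=\sum_\pi\psi_\pi\mathbf 1_\pi$ that satisfies

$$\sum_\pi|\psi_\pi|\le2N,\qquad\sum_\pi|\psi_\pi|\delta_\pi/\kappa_\pi\le\mathcal E(f).$$

If $\mathcal E(f)=0$ we are done. Otherwise take a power of two $\lambda_0\in[\mathcal E(f)/m,\,2\mathcal E(f)/m)$.

Let $\sigma_\pi$ be the sum of the $\psi_{\pi'}$ over the subtree of $\pi$. For $\pi\ne\text{root}$, round $\sigma_\pi$ towards zero to a multiple $\sigma'_\pi$ of $\max(1,\lambda_0/\delta_\pi)$. At the root put $\sigma'_\pi=\sigma_\pi$. Define

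$$\varphi_\pi=\sigma'_\pi-\sum_{\pi'\text{ child of }\pi}\sigma'_{\pi'}.$$

Then

$$\varphi-\psi=\sum_{\pi\ne\text{root}}(\sigma'_\pi-\sigma_\pi)(\mathbf 1_\pi-\mathbf 1_{\mathrm{parent}(\pi)}),\qquad|\sigma'_\pi-\sigma_\pi|\le\lambda_0/\delta_\pi.$$

So we can replace $\psi$ by $\varphi$ by adding, to each flow, $|\sigma'_\pi-\sigma_\pi|$ units along one direction of $e_\pi$. The resulting flows are at most $L_if$.

Clearly $|\varphi_\pi|\le4N$. Let $C_0$ be a constant power of two bounding the ratios of adjacent scales, and put $\lambda=\lambda_0/C_0$. Every non-root $\varphi_\pi$ is then a multiple $n_\pi\lambda/\delta_\pi$, with

$$|n_\pi|=O\big(|\psi_\pi|\delta_\pi/\lambda_0+1+\text{number of children of }\pi\big).$$

Dividing by $\kappa_\pi$ and summing gives (12). Finally, $1/(4m^2)\le\mathcal E(f)=O(N^3)$, so $\lambda$ is in the required interval. QED

*The hierarchy.* We build a binary tree of *regions*. A region has a vertex set $W$, a design vector $\xi$, a set $F$ of *free* vertices, and a list of non-empty *batches*. A batch $P$ is a set of portals from one earlier cut. The root region has $W=V$, a given design vector, no free vertices and no batches. The *potential* of a region is

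$$\Psi=m|F|+\sum_P\sqrt{m\,\alpha(P)}.$$

A region with $|W|\le1$ is a leaf. For any other region we make one cut of the whole graph $G$, using its design vector and the following measure $\nu$.

- At even depth, $\nu$ is uniform on $W$.
- At odd depth, give weight $m$ to each free vertex. For each portal $\pi$ in a batch $P$, add weight $\alpha_\pi\sqrt{m/\alpha(P)}$ at its location. The total weight is $\Psi>0$. Let $v^*$ be a vertex of largest weight. Set $\nu(v^*)=0$, and elsewhere let $\nu$ be the weight divided by $\Psi$.

Child $i$ has vertex set $W\cap V_i$ and design vector $L_i\xi$. It inherits the free vertices in $V_i$, and the portals of each batch that are located in $V_i$. In both children, the location of the new root portal becomes free, and all other new portals form one new batch. At odd depth, $v^*$ also becomes free in both children, and the old portals located at $v^*$ are dropped. Empty batches are discarded. The tree has depth $O(\log N)$.

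Each region has a set of *states*, which are integer vectors on the nodes. The root has only the state 0. A state $b$ of a region and an admissible vector $\varphi$ of its cut give its children the states $b|_{V_1}+\varphi$ and $b|_{V_2}-\varphi$.

**Lemma 7**
Each cut has $2^{O(hm)}$ admissible vectors, and each region has $2^{O(h^2m)}$ states.

**Proof:** Let $P$ be a set of $t\ge1$ non-root portals of one cut. We count the restrictions $(\varphi_\pi)_{\pi\in P}$ of admissible vectors. There are $O(m)$ choices of $\lambda$. Specify each $n_\pi$ by its sign and by the quotient and remainder of $|n_\pi|$ on division by $\kappa_\pi$. By (12), there are at most

$$2^{\alpha(P)}\binom{Chm+t}{t}$$

choices. We have $t\le\alpha(P)=O(hm)$ and $\log(1+x)\le2\sqrt x$. So the logarithm of the total count is $O\big(\sqrt{hm\,\alpha(P)}\big)$. The root entry takes $O(N)$ values, and the first claim follows.

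By induction, outside its free vertices every state of a region is a signed sum of such restrictions, one for each batch. The entries at one free vertex can be described with $O(hm)$ bits. A region therefore has $2^{O(h\Psi)}$ states.

It remains to show that $\Psi=O(hm)$. The new free vertices and the new batch of a cut add $O(hm)$. At even depth the inherited terms do not grow.

At odd depth, write $\Psi=\sum_s\Psi_s$, with one term for each free vertex and each batch. Let $x_s$ be the fraction of the weight of term $s$ that is located in $V_i\setminus\{v^*\}$. Then $\sum_s\Psi_sx_s\le3\Psi/4$. Counting $v^*$ as a new free vertex, the inherited terms of child $i$ total

$$\sum_s\Psi_s\sqrt{x_s}\le\sqrt{3/4}\;\Psi,$$

by the Cauchy–Schwarz inequality. Over two levels, $\Psi$ thus becomes at most $\sqrt{3/4}\,\Psi+O(hm)$, which proves the bound. QED

**Proof of Theorem 2:**

*The table.* For a leaf with state $b$, compute the minimum of

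$$\sum_ac_af_a+\sum_{v\in W}g_v(s|_v)$$

over integer vectors $s$ supported on the nodes at $W$, and flows $f$ in the whole network with $\partial f=s+b$. As $|W|\le1$, this takes $N^{O(h)}$ minimum-cost flow computations.

For any other region and state $b$, minimize over admissible $\varphi$ the sum of the children's values at $b|_{V_1}+\varphi$ and $b|_{V_2}-\varphi$. The vectors $\varphi$ cancel when the leaf flows are added. So we obtain a flow whose cost is the value at the root. By Lemma 7, the table is filled in $N^{(h/\gamma)^{O(1)}}$ operations.

*The error.* For a region $\mathcal R$, let $L_{\mathcal R}$ be the composition of the maps $L_i$ along the path from the root to $\mathcal R$. Put

$$\Lambda(f)=\Big\|\sum_{\mathcal R\text{ leaf}}L_{\mathcal R}f-f\Big\|.$$

By (11), $\Lambda$ is a linear functional with non-negative coefficients. By (11) and the choice of $m$, the initial design vector $\xi$ satisfies

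$$\Lambda(\xi)\le\beta\|\xi\|. \qquad (13)$$

Suppose a flow $f$ has $\|f\|\le N$ and $\Lambda(f)\le6\beta\|f\|$. Apply Lemma 6 from the root downwards. Each region receives a flow that is at most $L_{\mathcal R}f$ and has net outflow $(\partial f)|_W+b$, for one of its states $b$. The lemma always applies, because $\|L_{\mathcal R}f\|\le\|f\|+\Lambda(f)\le2N$. By (N3), the value at the root is at most

$$\mathrm{cost}(f)+h\Lambda(f)\le\mathrm{cost}(f)+\gamma\|f\|.$$

*Choosing the design vector.* We construct a list of hierarchies such that every flow $f$ satisfies $\Lambda(f)\le6\beta\|f\|$ in at least one of them. We use multiplicative weights [1].

Let $q$ be the number of arcs, and start with weight 1 on each arc. In each of $q^2$ rounds, let $p$ be the weight vector normalized to sum 1, and build the hierarchy for

$$\xi_a=(p_a+1/q)/\omega_a.$$

Then $\|\xi\|=2$. Put $l_a=\Lambda(\mathbf 1_a)/(2\beta q\omega_a)$. By (13), we have $0\le l_a\le1$ and $\sum_ap_al_a\le1/q$. Multiply the weight of each arc $a$ by $1+l_a$, which is at least $2^{l_a}$.

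The final total weight is at most $q(1+1/q)^{q^2}\le2^{3q}$. So for each arc, the values $l_a$ sum to at most $3q$ over all rounds. The average of $\Lambda(\mathbf 1_a)$ over the rounds is therefore at most $6\beta\omega_a$. By linearity, the average of $\Lambda(f)$ is at most $6\beta\|f\|$ for every flow $f$.

Run the dynamic program on all these hierarchies and return the cheapest result. The coefficients of the maps $L_i$ are dyadic rationals with $O(\log(Nm))$ bits, so all numbers that occur have polynomial length. QED

### 3.5 Completion of the proof

**Proof of Theorem 1:** Apply Proposition 1 with accuracy a small constant multiple of $\varepsilon$. Take $\eta=\Theta(\varepsilon)$ sufficiently small. Instances with fewer than $2Kk$ records were handled in Section 3.1.

For every other instance, construct the network of Lemma 2 and apply Theorem 2 with $\gamma=\eta^{26}$. By Lemma 2 ii), the resulting flow costs at most $(1+O(\eta))OPT^*$. Lemma 2 i) turns it into a routing, and Lemma 1 turns the routing into an assignment. Each of these two steps loses a factor $1+O(\eta)$.

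Every group of the assignment has at least $k$ records. The running time is $\Delta^{(1/\eta)^{O(1)}}=n^{(1/\varepsilon)^{O(1)}}$, apart from the polynomial preprocessing. QED

## 4 Conclusions

For two numerical attributes, the NP-hardness proved in [17] does not prevent near-optimal protection. The information loss can be brought within any fixed percentage of its minimum in deterministic polynomial time, for every security level $k$.

The exponent of the running time is very large, so the algorithm is not a practical replacement for existing heuristics. Planarity is essential to the proof, and nothing is claimed here for three or more attributes. It remains open whether the planar problem has a scheme whose exponent is independent of $\varepsilon$.
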